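\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathcal{P}}
\newcommand{\Wass}{\mathcal{W}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Cloc}{C^{1,1}_{\mathrm{loc}}}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\Supp}{Supp}
\DeclareMathOperator{\Att}{Att}

\title{Depth as a Smooth Loss:\\
A Short Proof of Well-Posedness for the Coupled\\
Data--Parameter Dynamics of Transformers}
\author{Claude}
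\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Herty model the training of a mean-field transformer by a transport
equation for the tokens, a backward adjoint equation, and a nonlinear
Fokker--Planck equation for the attention heads. We give a short proof of their
main theorem, the global well-posedness of this system. The loss depends on the
heads only through their averaged vector field. By the implicit function theorem
it is a $C^{1,1}$ function of that field, and the averaged fields lie in a
compact set. Hence the training drift is bounded and globally Lipschitz. No
stability estimate for the forward or the adjoint equation is needed, and no
moment or entropy estimate.

The original hypotheses have to be made precise in three places, and we show by
examples that the statement fails otherwise. In return, the assumptions of a
Lipschitz drift, positive weight decay and finite initial entropy can be dropped.
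\end{abstract}

\section{Introduction}

In the mean-field description of a transformer, two probability measures evolve
in two different times. The tokens form a measure $\mu_t$ on $\R^d$, which
attention transports as the depth $t$ runs through $[0,T]$. The heads form a
measure $\rho_s$ on a parameter space $\R^n$, which noisy gradient descent moves
as the training time $s$ increases. An adjoint state $p$ plays the role of
backpropagation.

This paper gives a simpler proof of the well-posedness theorem of Liu and Herty
\cite[Theorems 1.1 and 9.1]{LH} for the resulting system. In the statement, $v$
is the token velocity, $k$ is its first variation with respect to $\mu$, and
$\Loss(\rho)=\mathcal J(\mu_T)$ is the loss. Definitions are in
Section~\ref{sec:model}.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:heads}--\ref{ass:loss} hold. Let $T>0$ and
$\lambda,\beta\ge0$, let $\mu_0$ be a compactly supported probability measure on
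$\R^d$, and let $\rho_0\in\Prob_2(\R^n)$. Then the system
\begin{equation}\label{eq:system}
\left\{
\begin{aligned}
&\partial_t\mu+\nabla_x\cdot(\mu\,v_{\rho_s,\mu_t})=0,
 &&\mu|_{t=0}=\mu_0,\\
&\partial_tp+v_{\rho_s,\mu_t}\cdot\nabla_xp
 +\int k_{\rho_s,\mu_t}(y,x)\cdot\nabla p(t,y)\,\mu_t(dy)=0,
 &&p|_{t=T}=\tfrac{\delta\mathcal J}{\delta\mu}(\mu_T),\\
&\partial_s\rho=\nabla_\theta\cdot\Big(\rho\,
 \big(\nabla_\theta\tfrac{\delta\Loss}{\delta\rho}(\theta;\rho_s)
 +\lambda\theta\big)\Big)+\beta\Delta_\theta\rho,
 &&\rho|_{s=0}=\rho_0
\end{aligned}
\right.
\end{equation}
has exactly one global solution $(\mu,p,\rho)$ with
$\rho\in C([0,\infty);\Prob_2(\R^n))$. At each $s\ge0$, the pair $(\mu,p)$ is the
only solution of the first two equations with $\rho_s$ frozen. It belongs to
$C([0,T];\Prob_2(B_R))\times C([0,T];C^1(B_R))$ for a radius $R$ independent of
$s$, and, up to a constant in $\theta$,
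\begin{equation}\label{eq:gradient}
\frac{\delta\Loss}{\delta\rho}(\theta;\rho_s)
=\int_0^T\!\!\int\nabla_xp(t,x)\cdot A(x,\mu_t,\theta)\,\mu_t(dx)\,dt .
\end{equation}
\end{theorem}

Our hypotheses are not word for word those of \cite{LH}. That paper uses a
compact set of heads in the forward pass but trains on the whole parameter space,
so one must say how the two are related. It also allows activations and terminal
costs that are too rough for uniqueness. Remark~\ref{rem:compare} lists the three
adjustments, and Section~\ref{sec:examples} shows that none can be omitted. For
the attention-only model with the risk considered in \cite{LH}, only the first is
relevant.

The proof rests on writing the loss of the deep network in the form familiar from
networks with one hidden layer:
\begin{equation}\label{eq:shallow}
\Loss(\rho)=G\Big(\int a(\theta)\,\rho(d\theta)\Big).
\end{equation}
Here $a(\theta)$ is the vector field that one head induces on the space of token
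configurations, and $G(f)$ is the terminal cost after following a field $f$ for
time $T$. There are four steps.
\begin{enumerate}
\item The forward pass is an ordinary differential equation, and the averaged
fields $\int a\,d\rho$ lie in a \emph{compact} subset of a Banach space
(Section~\ref{sec:token}).
\item By the implicit function theorem $DG$ is locally Lipschitz, hence Lipschitz
on that set. The chain rule in \eqref{eq:shallow} then gives a \emph{globally
Lipschitz drift} (Section~\ref{sec:drift}).
\item The adjoint equation, which has not been used so far, is a \emph{linear}
ordinary differential equation along characteristics
(Section~\ref{sec:adjoint}).
\item One contraction solves the training equation on an arbitrary time interval
(Section~\ref{sec:coupled}).
\end{enumerate}
The second step is the simplification. In \cite{LH} the regularity of the drift
is read off from \eqref{eq:gradient}, so each factor in that formula has to be
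estimated as a function of $\rho$. We do without the kernel estimates (Lemma~3.1
there), the fixed point on curves of token measures (Theorem~4.1), the forward
and adjoint stability estimates (Corollary~5.2 and Theorem~6.2), and the
continuation by moments and entropy (Theorem~7.1 and Lemma~8.1). We use no result
of \cite{LH}, and quote only textbook facts.

\subsection{Related work}
The transport equation for tokens goes back to Sander et al.\ \cite{SABP}, and
its well-posedness is studied in \cite{GLPR,CACP}. Apart from \cite{LH}, the
closest work is that of Barboni, de~Hoop, Furuya and Peyr\'e \cite{BHFP}. They
write the forward pass as an ordinary differential equation in a space of
continuous flow maps, and we take this formulation from them. They treat
noiseless training with a fixed key matrix and depth-dependent heads, using
adjoint sensitivity analysis and gradient flows in a conditional Wasserstein
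metric. Gao et al.\ \cite{Gao} prove well-posedness of noiseless training with
weight decay for finitely many tokens. Gibson and Reisinger \cite{GR} derive
explicit Lipschitz bounds for the derivatives of attention. Their hypothesis on
the loss is essentially our Assumption~\ref{ass:loss}, and they also mention
mapping the parameters into a compact set. Langevin dynamics coupled to a
forward--backward system, without token interaction, appear in \cite{HKR,JSS}.
All these treatments of training reach the gradient through the adjoint state.

Objectives of the form \eqref{eq:shallow}, with features in a Hilbert space, are
the setting of Chizat and Bach \cite{CB}. Applying the implicit function theorem
on path space to a differential equation is Robbin's method \cite{Robbin}. The
final contraction is the classical one for McKean--Vlasov equations
\cite{Sznitman}, and Lemma~\ref{lem:linear} is a standard duality argument
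(compare \cite[Section~8.1]{AGS}). What we add is the observation that
\eqref{eq:shallow} and compactness replace the stability theory, together with
the examples of Section~\ref{sec:examples}.

\section{The Model: Tokens, Heads and Training}\label{sec:model}

We write $B_r$ for the closed Euclidean ball of radius $r$ about the origin and
$\Wass_1\le\Wass_2$ for the Wasserstein distances. The space $\Prob_2$ of
probability measures with finite second moment carries the metric $\Wass_2$.

\subsection{The velocity field}
A head is a triple $h=(Q,K,V)$ of matrices, and $\mathbb H$ is the
finite-dimensional space of heads. For a compactly supported probability measure
$\mu$ put
\[
\kappa(x,y;\mu,h)=\frac{e^{\langle Qx,Ky\rangle/\sqrt d}}
{\int e^{\langle Qx,Ky'\rangle/\sqrt d}\,\mu(dy')},
\qquad
\Att(x,\mu,h)=\int\kappa(x,y;\mu,h)\,Vy\,\mu(dy).
\]
A parameter $\theta\in\R^n$ selects a head $\pi(\theta)=(Q,K,V)$, and
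$A(x,\mu,\theta)=\Att(x,\mu,\pi(\theta))$. The feed-forward map is
$F(x)=M_2\sigma(M_1x+b_1)+b_2$, with fixed weights and with $\sigma$ acting on
each coordinate. The velocity and its first variation in $\mu$ are
\begin{align}
v_{\rho,\mu}(x)&=\int A(x,\mu,\theta)\,\rho(d\theta)+F(x),\notag\\
k_{\rho,\mu}(x,y)&=\int\kappa(x,y;\mu,\pi(\theta))\,
\big(Vy-A(x,\mu,\theta)\big)\,\rho(d\theta).\label{eq:k}
\end{align}
The integral term in \eqref{eq:system} is the one abbreviated as
$(D_\mu V_{\rho,\mu})^\top\nabla_xp\,\mu$ in \cite{LH}.

\subsection{The loss and the notion of solution}
Let $\Loss(\rho)=\mathcal J(\mu_T)$, where $\mu$ solves the token equation with
$\rho$ frozen. Its first variation is defined, up to a constant in $\theta$, by
\[
\frac{d}{d\eps}\Big|_{\eps=0^+}\Loss\big(\rho+\eps(\rho'-\rho)\big)
=\int\frac{\delta\Loss}{\delta\rho}(\theta;\rho)\,(\rho'-\rho)(d\theta)
\qquad\text{for all }\rho'\in\Prob_2(\R^n).
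\]
We write $u(\theta,\rho)=\nabla_\theta\frac{\delta\Loss}{\delta\rho}(\theta;\rho)$.
The term $\lambda\theta$ in \eqref{eq:system} comes from adding the weight decay
$\frac\lambda2\int|\theta|^2d\rho$ to the loss.

The equations for $\mu$ and $\rho$ are meant in the sense of distributions, with
$\mu\in C([0,T];\Prob_2(B_r))$ for some $r$. A solution of the adjoint equation
is a locally Lipschitz function $p$ on $[0,T]\times\R^d$ such that $\nabla p(t,\cdot)$
exists $\mu_t$-a.e.\ for almost every $t$ and the equation holds almost
everywhere. We pose it on $\R^d$ so that no boundary condition is needed. The
solution will turn out to be $C^1$.

\section{Assumptions and Preliminaries}\label{sec:assumptions}

\begin{assumption}[Compact set of heads]\label{ass:heads}
The map $\pi:\R^n\to\mathbb H$ takes values in a compact set $\Theta$. It is
$C^1$, and $D\pi$ is bounded and Lipschitz.
\end{assumption}

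\begin{assumption}[Activation]\label{ass:ffn}
The function $\sigma$ is Lipschitz and $C^1$, and $\sigma'$ is locally Lipschitz.
The attention-only case $F=0$ is included.
\end{assumption}

\begin{assumption}[Terminal cost]\label{ass:loss}
On compactly supported measures, $\mathcal J$ has a first variation
$g(\mu,x)=\frac{\delta\mathcal J}{\delta\mu}(\mu)(x)$, that is,
\[
\mathcal J(\mu')-\mathcal J(\mu)
=\int_0^1\!\!\int g\big(\mu+\tau(\mu'-\mu),x\big)\,(\mu'-\mu)(dx)\,d\tau .
\]
The gradient $\nabla_xg$ exists and is Lipschitz on $\Prob_2(B_r)\times B_r$ for
every $r$.
\end{assumption}

\begin{remark}[Comparison with the hypotheses of \cite{LH}]\label{rem:compare}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Assumption~1 of \cite{LH} restricts the forward pass to a compact set of
heads, while Section~7 there lets $\rho_s$ diffuse on the whole space. The map
$\pi$ reconciles the two, and it may be the identity on any prescribed ball. It
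cannot be the identity everywhere under the bound
$|\nabla_\theta A|\le C(1+|\theta|)$ in Assumption~4 of \cite{LH}. Indeed, for
$d=1$ and $\mu=\frac12(\delta_{-1}+\delta_1)$ we have $\Att=V\tanh(QKx)$, whose
$Q$-derivative at $Q=0$ is $VKx$. If one keeps only the conditions on $u$ in that
assumption, the choice $\pi=\id$ is covered for $\beta=0$ by
Corollary~\ref{cor:raw}, and it can fail for $\beta>0$ by
Proposition~\ref{prop:examples}(iii).
\item In \cite{LH} the activation is only Lipschitz. Uniqueness can then fail, by
Proposition~\ref{prop:examples}(ii).
\item The risk in \cite{LH} is
$\mathcal J(\mu)=\mathbb E_y\,\ell(\int x\,d\mu,y)$, with $\ell$ and $\nabla\ell$
Lipschitz uniformly in $y$. It satisfies Assumption~\ref{ass:loss}, because
$\nabla_xg=\mathbb E_y\nabla\ell(\int x\,d\mu,y)$. For a general $\mathcal J$,
the Lipschitz condition in \cite{LH} is placed on $g$ rather than on $\nabla_xg$.
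This is not enough, by Proposition~\ref{prop:examples}(i).
\end{enumerate}
On the other hand, \cite{LH} assumes that $\Loss$ is differentiable and that $u$
is Lipschitz in $\theta$ with linear growth. We prove these properties. We also
need neither $\lambda>0$ nor finite entropy of $\rho_0$.
\end{remark}

A map between open subsets of Banach spaces is called $\Cloc$ if it has a locally
Lipschitz Fr\'echet derivative. This class is closed under composition. We use
the Picard--Lindel\"of theorem and the implicit function theorem in Banach spaces
\cite[Chapter~X]{Dieudonne}. The latter states that if $\Psi$ is $C^1$,
$\Psi(f_0,X_0)=0$ and $D_X\Psi(f_0,X_0)$ is invertible, then the zeros of $\Psi$
near $(f_0,X_0)$ form the graph of a $C^1$ map $f\mapsto X^f$ with derivative
$-(D_X\Psi)^{-1}D_f\Psi$. By this formula, the map is $\Cloc$ whenever $\Psi$ is.

The following lemma serves for both the tokens and the parameters.

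\begin{lemma}[Linear equations]\label{lem:linear}
Let $\beta\ge0$, let $\nu_0\in\Prob_2(\R^m)$, and let $b:[0,S]\times\R^m\to\R^m$
be continuous and $\Lambda$-Lipschitz in space. Then
$\partial_s\nu+\nabla\cdot(b\nu)=\beta\Delta\nu$ has exactly one solution in
$C([0,S];\Prob_2(\R^m))$ starting from $\nu_0$. It is the law of the solution of
\begin{equation}\label{eq:sde}
\xi_s=\xi_0+\int_0^sb(r,\xi_r)\,dr+\sqrt{2\beta}\,W_s,
\end{equation}
where $\xi_0\sim\nu_0$ and $W$ is an independent Brownian motion.
\end{lemma}

\begin{proof}
By It\^o's formula, $\Law(\xi_s)$ is a solution. Let $\nu,\nu'$ be two solutions,
and fix $s\le S$ and $\varphi\in C_c^\infty$. Mollify $b$ in space to get a
$\Lambda$-Lipschitz field $b^\eps$ with $|b-b^\eps|\le\eps$ and with bounded space
derivatives of every positive order. Let $w(r,x)=\mathbb E\varphi(\xi^{r,x}_s)$,
where $\xi^{r,x}$ is the process with drift $b^\eps$ started from $x$ at time $r$.
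Then $w$ is $C^{1,2}$, is bounded along with its first two space derivatives, and
solves Kolmogorov's equation
$\partial_rw+b^\eps\cdot\nabla w+\beta\Delta w=0$ \cite[Chapter~5]{Friedman}.
Gr\"onwall's inequality gives $|\nabla w|\le e^{\Lambda S}\|\nabla\varphi\|_\infty$.
Since $b$ grows at most linearly, a cutoff shows that $w$ is an admissible test
function. Hence
\[
\int\varphi\,d(\nu_s-\nu_s')
=\int_0^s\!\!\int(b-b^\eps)\cdot\nabla w\,d(\nu_r-\nu_r')\,dr=O(\eps).
\]
Letting $\eps\to0$ gives $\nu_s=\nu_s'$.
\end{proof}

Assumptions~\ref{ass:heads}--\ref{ass:loss} are in force until the end of the
proof of Theorem~\ref{thm:main}.

\section{The Token Dynamics as an Ordinary Differential Equation}\label{sec:token}

As in \cite{BHFP}, label each token by its initial position. Let $Z=\Supp\mu_0$
and let $E=C(Z;\R^d)$ with the supremum norm. A head $h$ defines a vector field
$\alpha_h$ on $E$ by
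\[
\alpha_h(X)(z)=\Att\big(X(z),X_\#\mu_0,h\big)+F(X(z)).
\]
The attention term is an average of the vectors $VX(z')$, and $F$ is Lipschitz.
So there is a constant $c$ such that
\begin{equation}\label{eq:growth}
\|\alpha_h(X)\|\le c\,(1+\|X\|)\qquad\text{for all }h\in\Theta,\ X\in E.
\end{equation}
Put $R=(1+\|\id\|)e^{cT}$, where $\id\in E$ is the inclusion of $Z$, and let $U$
be the open ball of radius $R$ in $E$. Let $\Y$ be the Banach space of $C^1$ maps
$f:U\to E$ with
\[
\|f\|_\Y=\sup_U\|f\|+\sup_U\|Df\|+\mathrm{Lip}(Df)<\infty .
\]

\begin{lemma}[Heads as features]\label{lem:feature}
The map $h\mapsto\alpha_h$ is $C^\infty$ from $\mathbb H$ to $\Y$. Consequently
$a(\theta):=\alpha_{\pi(\theta)}$ defines a $C^1$ map $\R^n\to\Y$, and both $a$
and $Da$ are bounded and Lipschitz.
\end{lemma}

\begin{proof}
The attention term equals
\[
\frac{\int e^{r(z,z')}\,VX(z')\,\mu_0(dz')}{\int e^{r(z,z')}\,\mu_0(dz')},
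\qquad r(z,z')=\frac{\langle QX(z),KX(z')\rangle}{\sqrt d}.
\]
As a function of $(h,X)$, it is composed of bounded multilinear maps, the
exponential of the Banach algebra $C(Z\times Z)$, and the inversion in $C(Z)$ of
a function bounded below by $e^{-\|r\|}$. It is therefore $C^\infty$ from
$\mathbb H\times E$ to $E$, with every derivative bounded on bounded sets.
Taylor's formula in $h$, applied to this map and to its first two derivatives in
$X$, gives smoothness with values in $\Y$. The term $X\mapsto F\circ X$ does not
depend on $h$, and it lies in $\Y$ because $DF$ is Lipschitz on $B_R$. The claim
about $a$ follows from Assumption~\ref{ass:heads} and the chain rule.
\end{proof}

Let $\mathcal C\subset\Y$ be the closed convex hull of the compact set
$\{\alpha_h:h\in\Theta\}$. In a Banach space the closed convex hull of a compact
set is compact (Mazur's theorem), so $\mathcal C$ is compact. It contains every
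averaged field
\[
f_\rho=\int a(\theta)\,\rho(d\theta).
\]
Each $f\in\mathcal C$ is Lipschitz on $U$ and inherits the bound
\eqref{eq:growth}. By Gr\"onwall's inequality, the solution of
\begin{equation}\label{eq:ode}
\dot X_t=f(X_t),\qquad X_0=\id
\end{equation}
satisfies $\|X_t\|\le R-1$ for $t\le T$. Thus \eqref{eq:ode} has a unique
solution $X^f:[0,T]\to U$.

\begin{proposition}[Forward pass]\label{prop:forward}
For each $\rho\in\Prob_2(\R^n)$, the only solution of the token equation is
$\mu_t=(X_t^{f_\rho})_\#\mu_0$. It is supported in $B_R$.
\end{proposition}

\begin{proof}
We have $f_\rho(X)=v_{\rho,X_\#\mu_0}\circ X$, so this curve is a solution by the
chain rule. Let $\mu$ be any solution. The field $v_{\rho,\mu_t}(x)$ is continuous
in $(t,x)$. It is also globally Lipschitz in $x$, uniformly in $t$, because
$D_x\Att=V\Sigma K^\top Q/\sqrt d$, where $\Sigma$ is the covariance matrix of a
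probability measure on $\Supp\mu_t$. Let $\phi_t$ be its flow.
Lemma~\ref{lem:linear} with $\beta=0$ gives $\mu_t=(\phi_t)_\#\mu_0$. Hence
$X_t=\phi_t|_Z$ satisfies $\dot X_t=\int\alpha_{\pi(\theta)}(X_t)\,\rho(d\theta)$.
It stays in $U$ by \eqref{eq:growth}, so it equals $X^{f_\rho}_t$.
\end{proof}

\section{Regularity of the Training Drift}\label{sec:drift}

\begin{theorem}[Lipschitz drift]\label{thm:drift}
The loss has a first variation such that $\frac{\delta\Loss}{\delta\rho}$ and
$u=\nabla_\theta\frac{\delta\Loss}{\delta\rho}$ are bounded on
$\R^n\times\Prob_2(\R^n)$ and Lipschitz for the distance
$|\theta-\theta'|+\Wass_1(\rho,\rho')$.
\end{theorem}

\begin{proof}
\emph{Step 1: the terminal cost.} Put $j(X)=\mathcal J(X_\#\mu_0)$. For
$X,X'\in U$, every convex combination of $X_\#\mu_0$ and $X'_\#\mu_0$ is within
$\Wass_2$-distance $\|X'-X\|$ of $X_\#\mu_0$. Assumption~\ref{ass:loss} therefore
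gives
\begin{equation}\label{eq:j}
j(X')-j(X)=\int\nabla_xg\big(X_\#\mu_0,X(z)\big)\cdot(X'-X)(z)\,\mu_0(dz)
+O(\|X'-X\|^2).
\end{equation}
So $j$ is differentiable, and $Dj$ is Lipschitz on $U$ by the same assumption.

\emph{Step 2: the flow.} Define $\Psi:\Y\times C([0,T];U)\to C([0,T];E)$ by
\[
\Psi(f,X)_t=X_t-\id-\int_0^tf(X_r)\,dr .
\]
Its zeros are the solutions of \eqref{eq:ode}. Its derivative is
\[
\big[D\Psi(f,X)(e,Y)\big]_t=Y_t-\int_0^t\big(Df(X_r)Y_r+e(X_r)\big)\,dr,
\]
with a remainder of norm at most $T(\|f\|_\Y\|Y\|^2+\|e\|_\Y\|Y\|)$. By the
definition of the norm of $\Y$, this derivative is locally Lipschitz in $(f,X)$.
Moreover $D_X\Psi=I-\mathcal V$, where the Volterra operator $\mathcal V$
satisfies $\|\mathcal V^m\|\le(T\|f\|_\Y)^m/m!$. So $D_X\Psi$ is invertible.

Apply the implicit function theorem at $(f,X^f)$ for each $f\in\mathcal C$. The
local solution maps agree by uniqueness for \eqref{eq:ode}. Thus $f\mapsto X^f$
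is $\Cloc$ on a neighborhood of $\mathcal C$, and by Step~1 so is
\[
G(f):=j(X^f_T).
\]

\emph{Step 3: compactness.} A locally Lipschitz map on a compact metric space is
bounded and Lipschitz. This applies to $DG$ on $\mathcal C$.
Proposition~\ref{prop:forward} gives $\Loss(\rho)=G(f_\rho)$, which is
\eqref{eq:shallow}. Since $f_\rho$ is affine in $\rho$, the chain rule yields
\[
\frac{\delta\Loss}{\delta\rho}(\theta;\rho)=DG(f_\rho)\,a(\theta),
\qquad
u_i(\theta,\rho)=DG(f_\rho)\,\partial_{\theta_i}a(\theta).
\]
Integrating $a(\theta)-a(\theta')$ against a coupling gives
$\|f_\rho-f_{\rho'}\|_\Y\le\mathrm{Lip}(a)\,\Wass_1(\rho,\rho')$. With
Lemma~\ref{lem:feature}, both expressions are products of bounded Lipschitz
factors.
\end{proof}

\section{The Adjoint Equation and the Gradient Representation}\label{sec:adjoint}

Fix $\rho\in\Prob_2(\R^n)$, let $\mu$ be given by
Proposition~\ref{prop:forward}, and write $v_t=v_{\rho,\mu_t}$ and
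$k_t=k_{\rho,\mu_t}$. Since $\Theta$ is compact, $k_t(x,y)$ is smooth in $(x,y)$,
with all these derivatives continuous in $(t,x,y)$.

\begin{proposition}[Adjoint state]\label{prop:adjoint}
The adjoint equation has exactly one solution $p$. It belongs to
$C^1([0,T]\times\R^d)$, and \eqref{eq:gradient} holds with $\rho$ in place of
$\rho_s$.
\end{proposition}

\begin{proof}
\emph{Existence and uniqueness.} The field $v_t$ is $C^1$ in $x$ with bounded
derivative. If $\phi_t$ is its flow, then $(t,z)\mapsto(t,\phi_t(z))$ is a $C^1$
diffeomorphism of $[0,T]\times\R^d$. For $q_t=p(t,\cdot)\circ\phi_t$, the adjoint
problem reads
\begin{equation}\label{eq:q}
\dot q_t=-N_tq_t,\qquad q_T=g(\mu_T,\cdot)\circ\phi_T,
\end{equation}
where
\[
(N_tq)(z)=\int k_t\big(y,\phi_t(z)\big)\cdot\nabla(q\circ\phi_t^{-1})(y)\,\mu_t(dy).
\]
Let $B$ be any closed ball whose interior contains $\phi_t^{-1}(B_R)$ for all
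$t$. The variable $z$ enters $N_tq$ only through the kernel, so no derivative is
lost: the $N_t$ are uniformly bounded operators on $C^1(B)$, and $N_tq$ is
continuous in $(t,q)$. Hence the linear equation \eqref{eq:q} has a unique
solution in $C^1([0,T];C^1(B))$. By uniqueness the solutions for different balls
agree, and they define $p\in C^1([0,T]\times\R^d)$.

For a solution that is only locally Lipschitz, the integral term $N_tq_t$ is
still bounded in $C^1(B)$, with equicontinuous gradients. The identity
$q_t=q_T+\int_t^TN_rq_r\,dr$ holds for almost every $z$, hence for every $z$ by
continuity. So $q\in C([0,T];C^1(B))$, and $q$ is the solution just found.

\emph{The gradient formula.} Let $\rho^\eps=\rho+\eps(\rho'-\rho)$, with token
measures $\mu^\eps_t$ and velocity $v^\eps_t$. By Step~2 above,
$\|X^{f_{\rho^\eps}}-X^{f_\rho}\|=O(\eps)$. The numerator and the denominator of
$\Att$ are linear in $\mu$ with smooth integrands, so they change by $O(\eps)$ in
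$C^1(B_R)$. The quotient rule gives
\begin{equation}\label{eq:dv}
v^\eps_t-v_t=w_t^\eps+\eps\int A(\cdot,\mu_t,\theta)\,(\rho'-\rho)(d\theta)+O(\eps^2),
\end{equation}
where $w^\eps_t=\int k_t(\cdot,y)\,(\mu^\eps_t-\mu_t)(dy)=O(\eps)$. These bounds
hold in $C^1(B_R)$, uniformly in $t$. Test both token equations with $p$ and
subtract. Then use the adjoint equation and Fubini's theorem:
\begin{align*}
\int p(T,\cdot)\,d(\mu^\eps_T-\mu_T)
&=\int_0^T\!\Big[\int(v^\eps_t-v_t)\cdot\nabla p\,d\mu^\eps_t
 +\int(\partial_tp+v_t\cdot\nabla p)\,d(\mu^\eps_t-\mu_t)\Big]dt\\
&=\int_0^T\!\Big[\int(v^\eps_t-v_t)\cdot\nabla p\,d\mu^\eps_t
 -\int w^\eps_t\cdot\nabla p\,d\mu_t\Big]dt .
\end{align*}
By \eqref{eq:j}, the left side is $\Loss(\rho^\eps)-\Loss(\rho)+O(\eps^2)$. In
the last line, replacing $d\mu^\eps_t$ by $d\mu_t$ costs $o(\eps)$, because
$v^\eps_t-v_t=O(\eps)$ in $C^1(B_R)$ and $\nabla p$ is uniformly continuous on
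$[0,T]\times B_R$. After inserting \eqref{eq:dv}, the terms with $w^\eps_t$
cancel. Dividing by $\eps$ and letting $\eps\to0$ gives \eqref{eq:gradient}.
\end{proof}

\section{Well-Posedness of Training and of the Coupled System}\label{sec:coupled}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $S>0$, a random variable $\xi_0\sim\rho_0$, and an independent Brownian
motion $W$. For a curve $\rho$ in the complete metric space
$C([0,S];\Prob_2(\R^n))$, let $\xi^\rho$ solve \eqref{eq:sde} with
$b(s,\theta)=-u(\theta,\rho_s)-\lambda\theta$, and put
$\Phi(\rho)_s=\Law(\xi^\rho_s)$. By Theorem~\ref{thm:drift} and
Lemma~\ref{lem:linear}, $\Phi$ maps this space to itself, and its fixed points
are exactly the solutions of the training equation on $[0,S]$.

Let $C$ be the Lipschitz constant of $u$. The noise cancels in
$\xi^\rho-\xi^{\rho'}$, so Gr\"onwall's inequality gives
\[
\Wass_2\big(\Phi(\rho)_s,\Phi(\rho')_s\big)
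\le\big\|\xi^\rho_s-\xi^{\rho'}_s\big\|_{L^2}
\le C_S\int_0^s\Wass_2(\rho_r,\rho'_r)\,dr,
\qquad C_S=Ce^{(C+\lambda)S}.
\]
The $m$-th iterate of $\Phi$ thus has Lipschitz constant at most $(C_SS)^m/m!$,
which is less than $1$ for large $m$. So $\Phi$ has exactly one fixed point.
Since $S$ is arbitrary, the training equation has a unique global solution. For
each $s$, Propositions~\ref{prop:forward} and~\ref{prop:adjoint} provide the
unique pair $(\mu,p)$, its regularity, and formula \eqref{eq:gradient}.
\end{proof}

\begin{remark}[Placement of the feed-forward term]
The system displayed in \cite{LH} has $F$ in the adjoint equation only. We have
put it in both equations, as in Section~6 of that paper. The displayed variant is
well posed too. Take $\mu$ and $\rho$ from the case $F=0$, and note that the
existence and uniqueness argument for $p$ never uses that $\phi_t$ transports
$\mu_0$ to $\mu_t$.
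\end{remark}

One may also read the compactness hypothesis of \cite{LH} as a condition on the
initial heads only, and take $\pi=\id$. For compactly supported $\rho$, the drift
$u(\theta,\rho)$ is then well defined. It agrees with the drift for any map as in
Assumption~\ref{ass:heads} that is the identity on an open ball containing
$\theta$ and $\Supp\rho$.

\begin{corollary}[Unrestricted heads without noise]\label{cor:raw}
Let $\pi=\id$ and $\beta=0$, let $\rho_0$ be compactly supported, and let
Assumptions~\ref{ass:ffn} and~\ref{ass:loss} hold. Suppose, as in
\cite[Assumption~4]{LH}, that $|u(\theta,\rho)|\le\Lambda(1+|\theta|)$ for all
$\theta$ and all compactly supported $\rho$. Then \eqref{eq:system} has a unique
global solution among those for which $\Supp\rho_s$ stays bounded on bounded time
intervals.
\end{corollary}

\begin{proof}
Fix $S$, let $\Supp\rho_0\subset B_r$, and put $r_S=(1+r)e^{(\Lambda+\lambda)S}$.
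Apply Theorem~\ref{thm:main} with a map $\tilde\pi$ that is the identity near
$B_{r_S}$. While the support of the solution lies in $B_{r_S}$, the drift on it
is that of $\pi=\id$. Gr\"onwall's inequality along characteristics then keeps
the support in $B_{r_S-1}$, up to time $S$. This gives a solution for $\pi=\id$
on $[0,S]$. Two solutions with bounded supports on $[0,S]$ solve the system for a
common $\tilde\pi$, so they coincide.
\end{proof}

\section{Why the Hypotheses Must Be Adjusted}\label{sec:examples}

This section is not needed for the proof. It shows that none of the three
adjustments in Remark~\ref{rem:compare} can be left out.

\begin{proposition}\label{prop:examples}
Let $\lambda>0$, $d=T=1$ and $\mu_0=\delta_1$. Each of the following occurs with
$\rho_0$ compactly supported, $\sigma$ Lipschitz, $\delta\mathcal J/\delta\mu$
bounded and Lipschitz, and $u$ bounded and Lipschitz in $\theta$ uniformly in
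$\rho$.
\begin{enumerate}[label=(\roman*)]
\item Assumption~\ref{ass:heads} holds, $F=0$, $\beta=0$, and \eqref{eq:system}
has more than one solution.
\item Assumptions~\ref{ass:heads} and~\ref{ass:loss} hold, $\sigma$ is $C^1$,
$\beta=0$, and \eqref{eq:system} has more than one solution.
\item Assumption~\ref{ass:loss} holds, $F=0$, $\pi=\id$, $\beta>\lambda$, and for
large $s$ the kernel of the adjoint equation is undefined at every point $x\le0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Start with $\pi=\id$ and $\mathcal J(\mu)=\int g\,d\mu$, where
$g\in C^1_c((0,\infty))$. The token measure is $\delta_{x_t}$, with
\[
\dot x=mx+F(x),\qquad x_0=1,\qquad m=\int V\,d\rho .
\]
So $\Loss(\rho)=\gamma(m)$, where $\gamma(m)=g(x_1)$. In each example
$\gamma\in C_c^1(\R)$, and hence $u=(0,0,\gamma'(m))$ is bounded and independent
of $\theta$. By Lemma~\ref{lem:linear}, and after taking means, the solutions of
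the training equation are the laws of \eqref{eq:sde} with drift
$-(0,0,\gamma'(m_s))-\lambda\theta$, where $m_s$ is any solution of
\begin{equation}\label{eq:m}
\frac{dm}{ds}=-\gamma'(m)-\lambda m,\qquad m_0=\int V\,d\rho_0 .
\end{equation}
Only the mean $m_0$ matters, so $\rho_0$ may have a smooth density.

For $\beta=0$ these solutions stay in a fixed ball, since $\lambda>0$. They are
therefore also solutions for any $\pi$ as in Assumption~\ref{ass:heads} that is
the identity on a larger ball. For such $\pi$ the drift
$u=\gamma'(m)\nabla_\theta V$ is still bounded and Lipschitz in $\theta$. The
construction of $p$ in Proposition~\ref{prop:adjoint} needs only that $g$ is
$C^1$ and that $F$ is $C^1$ and Lipschitz. For (i) and (ii) it thus suffices to
find two solutions of \eqref{eq:m} near $s=0$. They extend to all $s$ because the
right side is continuous with linear growth.

(i) Let $F=0$ and $g(x)=\gamma(\log x)$, where $\gamma\in C^1_c(\R)$ equals
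$-\frac43m_+^{3/2}-\frac\lambda2m^2$ near $0$. Take $m_0=0$. Near $0$, equation
\eqref{eq:m} is $dm/ds=2\sqrt{m_+}$, which is solved by $0$ and by $s^2$.

(ii) Let $F(x)=\sigma(x)=-x+\psi(x-1)$, where $\psi\in C^1_c((-\frac12,\frac12))$
equals $y_+^{3/2}$ near $y=0$. Let $g\in C_c^\infty((\frac12,\frac32))$ equal
$-\lambda x$ near $1$, and take $m_0=1$. For large $|m|$ the token leaves
$(\frac12,\frac32)$ before time $1$ and does not return, so
$\gamma\in C^1_c(\R)$. With $\zeta=m-1$ and $\eta_t=\partial_mx_t$ we have
\[
\dot x=\zeta x+\psi(x-1),\qquad
\dot\eta=x+\big(\zeta+\psi'(x-1)\big)\eta,\qquad\eta_0=0 .
\]
For $\zeta=0$ this gives $x\equiv1$ and $\eta_1=1$. For small $\zeta>0$ it gives
$x_t\ge1+\zeta t$ and $\eta_t\ge t$, and hence
\[
\eta_1\ge1+\int_0^1\tfrac32\sqrt{\zeta t}\;t\,dt=1+\tfrac35\sqrt\zeta .
\]
Near $m=1$, the right side of \eqref{eq:m} equals $\lambda(\eta_1-1-\zeta)$. It
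vanishes at $\zeta=0$ and is at least $\frac\lambda2\sqrt\zeta$ for small
$\zeta>0$. Separation of variables yields an increasing solution in addition to
the constant one.

(iii) Let $F=0$ and $g(x)=\gamma(\log x)$, where $\gamma\in C^\infty_c(\R)$
equals $-\lambda m$ near $1$. Take $m_0=1$. Then $m_s\equiv1$, $x_t=e^t$, and
$\partial_xp(1,x_1)=g'(e)\ne0$. The measure $\rho_s$ is the convolution of a
compactly supported measure with a centered Gaussian of covariance $\tau_sI$,
where $\tau_s=\frac\beta\lambda(1-e^{-2\lambda s})$. By \eqref{eq:k}, the kernel
in the adjoint equation is
\[
k_{\rho_s,\mu_t}(x_t,x)=(x-x_t)\int V\,e^{QK\,x_t(x-x_t)}\,\rho_s(d\theta).
\]
The positive and negative parts of this integral are both infinite when
$\tau_s\,x_t|x-x_t|>1$. Since $\beta>\lambda$, for large $s$ this holds for all
$t\in[0,1]$ and $x\le0$.
\end{proof}

\section{Discussion and Conclusion}

\paragraph{Scope.} We have treated only the well-posedness theorem of \cite{LH}.
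The rates for finitely many tokens or heads and the long-time convergence results
in that paper are separate statements. Our use of compactness also has a cost:
the Lipschitz constant in Theorem~\ref{thm:drift} is not explicit.

\paragraph{Unrestricted heads.} Corollary~\ref{cor:raw} keeps the growth
hypothesis of \cite{LH} on the drift. We do not know whether noiseless training
of all three matrices $Q,K,V$ is global without it. For a fixed key matrix, see
\cite{BHFP}.

\paragraph{Conclusion.} For the purpose of well-posedness, a deep mean-field
transformer is a network with one hidden layer, whose features are vector fields
and whose outer loss $G$ is $C^{1,1}$. The adjoint state computes the gradient,
but the regularity of that gradient can be established without it.

\end{document}
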